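# Learning Tangent Spaces for Manifold-based Robust Optimization from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based distributionally robust optimization (DRO) lets an adversary move data only along the data manifold. In practice, the allowed directions are read from the Jacobian of a learned encoder. Existing guarantees for estimating these directions require a sample size exponential in the intrinsic dimension $m$. We prove that a polynomial sample size suffices when the manifold has bounded reach and diameter and its smooth density satisfies a log-Sobolev inequality at the scale of the sphere. From $m^{\mathrm{poly}(1/\epsilon)}$ samples, in any ambient dimension, we construct an encoder whose Jacobian is within $\epsilon$ of the tangent projection in *operator norm*, outside a set of exponentially small probability. This one encoder approximates the geodesic Wasserstein DRO objective of radius $\delta$ within $\epsilon\delta+O(\delta^2)$, for all 1-Lipschitz losses at once. Lower bounds show that the exponent must grow polynomially in $1/\epsilon$, that the geometric assumptions alone are insufficient, and that removing the $\delta^2$ term takes exponentially many samples. The results are statistical: our estimator is not computationally efficient.

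## 1 Introduction

Wasserstein DRO trains a model against every distribution near the training data, including many unrealistic ones. Huang & Ding (2025) reduce this pessimism with **manifold-based Wasserstein DRO (MWDRO)**, in which mass travels along geodesics of the data manifold $\mathcal M$. Since $\mathcal M$ is unknown, they move each point within the span of the leading singular vectors of an encoder's Jacobian. Their analysis assumes that this span is tangent to $\mathcal M$ (their Assumption 3).

Existing theory gives little reason to expect that such an encoder can be learned. For fixed $m$, the minimax error for the tangent spaces of an $m$-dimensional $C^k$ manifold is $n^{-(k-1)/m}$, up to logarithms (Aamari & Levrard, 2019). Estimates of $m$ for images are in the tens (Pope et al., 2021). Even on the unit sphere, $e^{o(m)}$ random points are all at distance about $\sqrt2$ from each other, so there are no neighbors to fit a plane to. This leads to our question:

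*Can tangent spaces be learned from a sample far too small to cover the manifold?*

For robustness, the error must be measured by the **largest principal angle**, because the adversary chooses its direction. This is more demanding than approximating the distribution. Take the unit sphere of $\mathbb R^{m+1}\subset\mathbb R^{m+2}$ and rotate the first coordinate axis into the last. The uniform distribution moves by only $O(m^{-1/2})$ in Wasserstein distance. Yet the first axis, which was almost tangent at typical points, is now normal everywhere.

We answer the question positively for well-conditioned manifolds. Our contributions are as follows.

1. **Polynomial sample complexity for the largest angle.** We learn the tangent spaces to accuracy $\epsilon$ from $m^{\mathrm{poly}(1/\epsilon)}$ samples (Theorem 1). The proof has two main ingredients. Polynomially many moments control the operator norm of a Lipschitz matrix field, and a scalar variance test detects even one wrong tangent direction.
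2. **A guarantee for MWDRO on an unknown manifold.** The learned directions reproduce the MWDRO objective for all Lipschitz losses simultaneously (Theorem 2).
3. **Lower bounds.** The form of the sample size and the order of the remaining DRO error are both necessary (Theorem 3).

### 1.1 Relations to other methods

**Tangent estimation.** Local PCA and local polynomial fits (Singer & Wu, 2012; Aamari & Levrard, 2019) need samples in small neighborhoods. Recent work improves the treatment of noise and of the ambient dimension (Kohli et al., 2025; Chen et al., 2026; Wu & Maggioni, 2026). Kiani et al. (2024) prove learnability on positively curved manifolds by covering them, with $m$ held constant. Bengio & Monperrus (2004) argued that tangents should be learned non-locally, and Rifai et al. (2011) extracted them from encoder Jacobians. We know of no earlier published bound on the largest principal angle that is subexponential in $m$ over a nonparametric class of finite smoothness.

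**Learning under concentration.** The closest result in spirit is that of Bizeul & Klartag (2025). They learn scalar Lipschitz functions from polynomially many labeled samples, under log-concave measures with good polynomial approximation. Here the support is unknown, the target is never observed, and the loss is not a Hilbert norm. Our concentration assumption is a log-Sobolev version of the isoperimetry used by Bubeck & Sellke (2021).

**Borrowed ideas.** Our resolvent barrier follows Batson et al. (2012) and Allen-Zhu et al. (2015), who used such barriers to remove a logarithm in spectral sparsification. Lemma 3 is a form of the tilt estimate of Allard (1972). Passing from noise stability to low degree is standard in learning theory (Klivans et al., 2008), as is selecting from a finite cover by pairwise tests (Yatracos, 1985). Counting eigenfunctions by heat semigroup bounds is also classical (Bakry et al., 2014).

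## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The data manifold $\mathcal M\subset\mathbb R^d$ is smooth, compact, connected, without boundary, and of dimension $m\ge2$. The data distribution is $P=e^{-V}\mathrm{vol}$, with $V$ smooth. Expectations and variances refer to $X\sim P$ unless the context indicates otherwise.

The projection onto the tangent space at $x$ is $\Pi_x$, or simply $\Pi$. For projections of equal rank, $\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|$ is the sine of the largest principal angle.

The letter $e$ denotes a unit tangent vector, and $\nabla^{\mathcal M}$ the Riemannian gradient. For a field $F$, its derivative along $\mathcal M$ is $DF$, with $\|DF\|_F^2=\sum_k\|\partial_{e_k}F\|_F^2$ over an orthonormal tangent basis. An ambient vector field has Jacobian $J_F$, and then $DF=J_F\Pi$. Lipschitz bounds for matrix fields refer to the operator norm.

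**Definition 1 (Regular function).** A function $f$ on $\mathcal M$ is *$a$-regular* if $|\nabla^{\mathcal M}f|\le a$ and $\|\mathrm{Hess}f\|\le a$.

Fix $\Lambda\ge1$. Recall that the reach of $\mathcal M$ is the largest radius within which every ambient point has a unique nearest point on $\mathcal M$.

**Assumption 1.** $\mathcal M$ lies in the ball of radius $\Lambda$ about the origin, has geodesic diameter at most $\Lambda$, and has reach at least $1/\Lambda$. The function $V$ is $\Lambda m$-regular.

**Assumption 2.** For every smooth $f$, $\mathrm{Ent}_P(f^2)\le\frac{2\Lambda}{m}\,\mathbb E|\nabla^{\mathcal M}f|^2$.

A pair $(\mathcal M,P)$ satisfying both assumptions is called a **model**. The learner knows $m$ and $\Lambda$. The constants $c,C>0$ depend only on $\Lambda$ and may change from line to line.

For example, push the uniform measure on $S^m$ forward by a bi-Lipschitz generator that is bounded together with its first three derivatives. The result is a model, with $\Lambda$ independent of $m$ and $d$ (Appendix E). Its density may vary by a factor exponential in $m$.

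**Definition 2 (Ambient fields of a model).** Fix a smooth cutoff $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac1{4\Lambda}]$ and $0$ on $[\frac1{2\Lambda},\infty)$. For a model $(\mathcal M_i,P_i)$, let $r_i(x)$ be the distance to $\mathcal M_i$ and $\pi_i(x)$ the nearest point. Set
$$h_i(x)=\kappa(r_i(x))\,(x-\pi_i(x)),\qquad \bar\Pi_i(x)=\kappa(r_i(x))\,\Pi^{\mathcal M_i}_{\pi_i(x)},$$
extended by zero to all of $\mathbb R^d$.

## 3 Our Formulation: MWDRO with Learned Tangents

Let $P_{\rm tr}$ be the empirical distribution of a labeled training set, and let $\ell(x,y)$ be a loss. The MWDRO objective is
$$\mathcal L^\delta(\ell)=\sup\{\mathbb E_{P'}\ell:\ \mathcal{GW}(P',P_{\rm tr})\le\delta\},$$
where $\mathcal{GW}$ is the 2-Wasserstein distance for the geodesic metric of $\mathcal M$, and transport preserves labels.

For an encoder $g$, let $\mathrm T_{\rm appr}(x)$ be the span of the right singular vectors of $J_g(x)$ with singular value at least $1/2$. The learned objective is
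$$\widehat{\mathcal L}^\delta(\ell)=\sup\{\mathbb E\,\ell(X+v,Y):\ (X,Y)\sim P_{\rm tr},\ v\in \mathrm T_{\rm appr}(X),\ \mathbb E|v|^2\le\delta^2\},$$
where the displacement $v$ may be randomized.

**Theorem 1 (Tangent spaces).** Let $\epsilon\in(0,1/2]$. There is an estimator that uses at most $m^{\epsilon^{-C}}$ i.i.d. samples and returns a smooth map $g:\mathbb R^d\to\mathbb R^d$ with the following property. For every model, with probability at least $1-\epsilon$ over the sample,
$$\mathbb E\|J_g(X)-\Pi_X\|\le\epsilon,\qquad P\big(\|J_g(X)-\Pi_X\|>\epsilon+t\big)\le e^{-cmt^2}\quad\text{for all }t>0.$$

Thus, at a typical point, $J_g$ has $m$ singular values near $1$ and all others near $0$. The leading singular vectors approximately span the tangent space.

**Theorem 2 (MWDRO).** Let $\epsilon\in(0,1/2]$. From $m^{\epsilon^{-C}}$ unlabeled samples one can construct $g$ with the following property. Let the inputs of $P_{\rm tr}$ be any number of further samples from $P$. With probability at least $1-\epsilon$,
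$$\big|\widehat{\mathcal L}^\delta(\ell)-\mathcal L^\delta(\ell)\big|\le L\big(\epsilon\delta+\tfrac{\Lambda}{2}\delta^2\big)$$
simultaneously for all $\delta,L>0$ and all losses that are $L$-Lipschitz in $x\in\mathbb R^d$. Hence a minimizer of $\widehat{\mathcal L}^\delta$ over any family of such losses minimizes $\mathcal L^\delta$ up to twice this error.

**Remark 1.** Theorem 2 has no complexity term for the loss family, and it covers nonsmooth classifiers such as ReLU networks. By comparison, Euclidean Wasserstein DRO can overestimate $\mathcal L^\delta$ by $L\delta$, as the loss $L\,\mathrm{dist}(x,\mathcal M)$ shows.

## 4 Our Approach for Learning the Tangent Spaces

### 4.1 The overview of our approach

We first build a list of candidate models whose length has polynomial logarithm. One candidate is close to the truth in both position and tangent spaces. We then select a good candidate using fresh samples.

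Both steps face the same difficulty. An operator norm is attained by an eigenvector, and without a spectral gap that eigenvector can change abruptly with $x$. We replace it by a matrix $\omega(x)$ that nearly attains the norm and satisfies $\|D\omega\|_F^2=O(m)$. This is the same order as for the identity map of $\mathcal M$. An extra logarithm in this bound would make our sample size quasi-polynomial.

### 4.2 Fine-grained analysis of Lipschitz matrix fields

Call a smooth symmetric $d\times d$ field $A$ on $\mathcal M$ **admissible** if
$$\operatorname{rank}A\le2m,\qquad \|A\|\le1,\qquad \|\partial_eA\|\le C_0,$$
where $C_0$ is a sufficiently large constant depending only on $\Lambda$.

Take an admissible $A$, a smooth $f:\mathcal M\to\mathbb R^d$, and $\sigma,\theta\in(0,1]$. Form the $d\times(d+1)$ matrix $H=[f,\ \sigma A]$ and put $a=\max(\lambda_{\max}(A),0)$. At each point define the barrier
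$$\Psi=\min_{\lambda>a}\Big\{\lambda+\frac{\theta^2}{\lambda}+\big\langle H,(\lambda I-A)^{-1}H\big\rangle\Big\}.\tag{1}$$

**Lemma 1.** The minimizer $\lambda$ in (1) is unique and depends smoothly on the point. Let $R=(\lambda I-A)^{-1}$ and $\omega=RH=[u,U]$, so that $u=Rf$ and $U=\sigma RA$. Then:

1. $\lambda\ge\theta$, $\ \|\omega\|_F^2=1-\theta^2/\lambda^2$, and $\langle\omega,A\omega\rangle\ge a-\theta-\|H\|_F$.
2. $\partial_e\Psi=\langle\omega,(\partial_eA)\omega\rangle+2\langle\omega,\partial_eH\rangle$.
3. $\|RB\|_F\le\theta^{-1}(\|B\|_F+\|B\|/\sigma)$ for every matrix $B$ with $d$ rows.
4. Corresponding columns of $\omega$ and $H$ satisfy $\|D\omega_k-R\,DH_k\|_F\le\Gamma|\omega_k|$, where
$$\Gamma=\frac C\theta\Big(\sqrt m+\frac{1+\max_e\|\partial_eH\|_F}{\sigma}\Big).$$

With $f=0$, the lemma reduces the mean operator norm to finitely many moments.

**Proposition 1.** Let $\eta\in(0,1/2]$. There is $N\le m^{\eta^{-C}}$ such that every model has at most $N$ orthonormal functions $\phi_k\in L^2(P)$, with $\sum_k\phi_k^2\le N$ pointwise, for which every admissible field satisfies
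$$\mathbb E\|A\|\le C\eta+2N\max_{k,l}\big\|\mathbb E[\phi_k\phi_lA]\big\|.$$

Rounding these moments gives the list.

**Proposition 2.** Let $\alpha\in(0,1/2]$. From $m^{\alpha^{-C}}$ samples one can construct a list of at most $\exp(m^{\alpha^{-C}})$ models. With probability at least $1-\alpha$, it has an entry $i^*$ such that
$$\mathbb E\big[r_{i^*}+\|\bar\Pi_{i^*}-\Pi\|\big]\le\alpha.$$

The proofs are in Appendices B and C.

### 4.3 The algorithm via a variance test

If candidate $i$ has the right tangent spaces, its residual $h_i$ varies slowly along $\mathcal M$. If it misses a tangent direction, the residual fluctuates in that direction at scale $m^{-1/2}$. A second candidate $j$ suggests where to look, and the barrier turns this fluctuation into a scalar statistic.

---
**Algorithm 1** Selecting an encoder

Set $\theta=\epsilon^2/16$, $K=\theta^{-5}$ and $\alpha=K^{-4}$.

1. Build the list of Proposition 2 at accuracy $\alpha$.
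2. Draw a fresh sample. Keep the indices $i$ for which the sample mean of $r_i$ is at most $2\alpha$.
3. For each pair $(i,j)$ of kept indices, define $\Psi_{ij}$ by (1) with
$$S=(I-\bar\Pi_i)\bar\Pi_j,\qquad A=SS^\top,\qquad f=Kh_i,\qquad\sigma=K/\sqrt m.$$
4. Choose a kept $i$ such that the sample variance of $\Psi_{ij}$ is at most $1/(\theta m)$ for every kept $j$. Return $g(x)=x-h_i(x)$. If there is no such $i$, return $g=0$.
---

The values $\Psi_{ij}(x)$ depend only on $x$ and the two candidates. The next result shows that their variance separates good candidates from bad ones.

**Proposition 3.** Suppose that $\epsilon\le c$, $m\ge\alpha^{-4}$, and $\mathbb Er_i,\mathbb Er_j\le3\alpha$.

- **(a)** If $\mathbb E\|\bar\Pi_i-\Pi\|\le\alpha$, then $m\operatorname{Var}\Psi_{ij}\le C$.
- **(b)** If $\mathbb E\|\bar\Pi_j-\Pi\|\le\alpha$ and $\mathbb E\|\bar\Pi_i-\Pi\|\ge2\epsilon$, then $m\operatorname{Var}\Psi_{ij}\ge c\theta^{-2}$.

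Appendix D proves this proposition and Theorems 1 and 2, including the simpler case $m<\alpha^{-4}$.

## 5 Lower Bounds

The *risk* of a tangent estimator $\widehat\Pi$ is the expectation of $\|\widehat\Pi(X)-\Pi_X\|$ over its $n$ samples and an independent $X\sim P$.

**Theorem 3.** Let $\Lambda$ be a sufficiently large absolute constant and let $d=m+2$. Fix an integer $q\ge2$ and a radius $\delta\in(0,1/20]$. The following hold for all sufficiently large $m$.

- **(a)** If $n\le m^{q/4}$, every estimator has risk at least $q^{-5/2}/30$ on some model.
- **(b)** If $n\le e^{cm}$, every estimator has risk at least $1/10$ on some pair $(\mathcal M,P)$ satisfying Assumption 1.
- **(c)** Let $n\le e^{m\delta^2/200}$, and let $P_{\rm tr}$ be supported on the sample. There are two 1-Lipschitz losses with the following property. For every rule that chooses between them, there is a model on which its excess value of $\mathcal L^\delta$ is at least $\delta^2/32$ with probability at least $1/3$.

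For fixed small $\epsilon$ and large $m$, the sample complexity therefore lies between $m^{c\epsilon^{-2/5}}$ and $m^{\epsilon^{-C}}$.

Taking $\epsilon=\delta$ in Theorem 2 and comparing with (c) reveals a plateau. The best achievable excess MWDRO objective reaches order $\delta^2$ at a polynomial sample size, and it stays at that order until the sample size is exponential. The proof of Theorem 3 is in Appendix E.

## 6 Conclusion and Future Work

On well-conditioned, concentrated manifolds, the tangent information needed by MWDRO can be learned from polynomially many samples, even in the worst direction.

Our estimator searches a very large list. Its output can be approximated in $C^1$ on a ball by a neural network (Hornik, 1991), but we give no bound on the size of that network. We also do not show that contrastive training with a Jacobian penalty finds such an encoder. Finally, the data are noiseless and $\Lambda$ is fixed, which excludes, for example, a product of $m$ circles. Removing these restrictions is left open.

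## A Backgrounds

**Geometry.** Reach at least $1/\Lambda$ is equivalent to
$$|(I-\Pi_x)(y-x)|\le\tfrac\Lambda2|y-x|^2\qquad\text{for all }x,y\in\mathcal M\tag{2}$$
(Federer, 1959). It bounds the second fundamental form by $\Lambda$. It also bounds the geodesic distance by $2|x-y|$ whenever $|x-y|\le\frac1{2\Lambda}$ (Niyogi et al., 2008). With the diameter bound, geodesic and Euclidean distances are therefore comparable on all of $\mathcal M$.

Write $\Delta_V=\Delta-\nabla^{\mathcal M}V\cdot\nabla^{\mathcal M}$ and $\mathrm{Ric}_V=\mathrm{Ric}+\mathrm{Hess}V$. These facts and the Gauss equation give the following.

- The field $\Pi$ is $C$-Lipschitz, and $|\mathrm{Exp}_xv-x-v|\le\Lambda|v|^2/2$.
- The mean curvature vector $\Delta x$ is normal and has length at most $\Lambda m$.
- The map $\nabla^{\mathcal M}V:\mathcal M\to\mathbb R^d$ is $Cm$-Lipschitz, $|\Delta_Vx|\le Cm$, and $\|\mathrm{Ric}_V\|\le Cm$.

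Where $r_i<1/\Lambda$, the map $\pi_i$ is smooth and its Jacobian is $(I-\mathcal S)^{-1}\Pi^{\mathcal M_i}_{\pi_i(x)}$. Here $\mathcal S$ is the shape operator in the direction $x-\pi_i(x)$, so $\|\mathcal S\|\le\Lambda r_i$ (Leobacher & Steinicke, 2021). Hence $h_i$ and $\bar\Pi_i$ are smooth and $C$-Lipschitz on $\mathbb R^d$, and
$$|h_i|\le r_i,\qquad\|J_{h_i}-(I-\bar\Pi_i)\|\le Cr_i.\tag{3}$$

**Functional inequalities.** Let $\mathsf P_t=e^{t\Delta_V/m}$. Assumption 2 has the following standard consequences (Bakry et al., 2014).

- *Poincaré:* $\operatorname{Var}f\le\frac\Lambda m\mathbb E|\nabla^{\mathcal M}f|^2$.
- *Concentration:* $P(f-\mathbb Ef>t)\le e^{-mt^2/(2\Lambda)}$ for 1-Lipschitz $f$.
- *Transport:* $W_2^2(\mu,P)\le\frac{2\Lambda}m\mathrm{KL}(\mu\|P)$.
- *Entropy decay:* $\mathrm{KL}(\mu\mathsf P_t\|P)\le e^{-2t/\Lambda}\mathrm{KL}(\mu\|P)$.
- *Hypercontractivity:* $\|\mathsf P_tf\|_{L^p}\le\|f\|_{L^2}$ for $p=1+e^{2t/\Lambda}$.

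Wang's Harnack inequality (Wang, 1997) states that if $\mathrm{Ric}_V\ge-k$ with $k>0$, and $p>1$, then
$$|e^{s\Delta_V}f(x)|^p\le\big(e^{s\Delta_V}|f|^p\big)(y)\,\exp\Big(\frac{p\,k\,\mathrm d_g(x,y)^2}{2(p-1)(1-e^{-2ks})}\Big),$$
where $\mathrm d_g$ is geodesic distance. Take $s=1/m$ and $k=Cm$, and integrate over $y$. This gives
$$\|\mathsf P_1f\|_{L^\infty}\le e^{Cm/p}\|f\|_{L^p}\qquad(p\ge2).\tag{4}$$

**Lemma 2.** Let $w:\mathcal M\to\mathbb R^k$ be smooth, and let $F$ be a smooth $k\times d$ field with $F\Pi=F$. Then
$$\mathbb E\langle Dw,F\rangle\le\big(\mathbb E|w-\mathbb Ew|^2\big)^{1/2}\big(\mathbb E\|DF\|_F^2+Cm\,\mathbb E\|F\|_F^2\big)^{1/2}.$$

*Proof.* For a tangent field $v$, set $\operatorname{div}_Vv=\operatorname{div}v-\langle\nabla^{\mathcal M}V,v\rangle$. The integrated Bochner identity gives
$$\mathbb E(\operatorname{div}_Vv)^2=\mathbb E[\operatorname{tr}(\nabla v\circ\nabla v)+\mathrm{Ric}_V(v,v)]\le\mathbb E\|Dv\|_F^2+Cm\,\mathbb E|v|^2.$$
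The rows $F_l$ are tangent, and integration by parts gives $\mathbb E\langle Dw,F\rangle=-\sum_l\mathbb E[(w_l-\mathbb Ew_l)\operatorname{div}_VF_l]$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** For every candidate model $i$, $\ \mathbb E\|\bar\Pi_i-\Pi\|_F^2\le Cm\,\mathbb Er_i$.

*Proof.* Integration by parts gives $\mathbb E\operatorname{tr}(\Pi J_{h_i})=-\mathbb E\langle\Delta_Vx,h_i\rangle\le Cm\,\mathbb Er_i$. Since $\|\bar\Pi_i\|_F^2\le m$, inequality (3) yields
$$\|\bar\Pi_i-\Pi\|_F^2\le2\operatorname{tr}\big(\Pi(I-\bar\Pi_i)\big)\le2\operatorname{tr}(\Pi J_{h_i})+Cmr_i.$$
Take expectations. ∎

## B The Barrier and the Moment Bound

### B.1 Proof of Lemma 1

The function minimized in (1) has positive second derivative and diverges as $\lambda\to\infty$. It also diverges as $\lambda\downarrow a$: through the block $\sigma A$ of $H$ if $a>0$, and through $\theta^2/\lambda$ if $a=0$. So the minimizer is unique, and it is smooth by the implicit function theorem.

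*Item 1.* Stationarity reads
$$\|\omega\|_F^2+\theta^2/\lambda^2=1,\tag{5}$$
so $\lambda\ge\theta$. Since $A\omega=\lambda\omega-H$, we have $\langle\omega,A\omega\rangle=\lambda-\theta^2/\lambda-\langle\omega,H\rangle\ge a-\theta-\|H\|_F$.

*Item 2.* Differentiate (1) with $\lambda$ held at its optimal value.

*Item 3.* Use $R=\lambda^{-1}(I+RA)$ and $\|RA\|_F=\|U\|_F/\sigma\le1/\sigma$.

*Item 4.* Differentiating $\omega=RH$ gives
$$\partial_e\omega-R\,\partial_eH=R(\partial_eA)\omega-(\partial_e\lambda)R\omega.\tag{6}$$
The linear map $e\mapsto(\partial_eA)\omega_k$ has operator norm at most $C|\omega_k|$ and rank at most $m$. By item 3, the first term on the right contributes at most $C\theta^{-1}(\sqrt m+1/\sigma)|\omega_k|$ for column $k$.

For the second term, put $\mu=\langle\omega,R\omega\rangle+\theta^2/\lambda^3$. Differentiating (5) and using (6),
$$\mu\,\partial_e\lambda=\langle R\omega,\ \partial_eH+(\partial_eA)\omega\rangle.$$
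Since $\|R\omega\|_F^2\le\|R\|\mu$, it follows that
$$|\partial_e\lambda|\,\|R\|\le(C+\|\partial_eH\|_F)\sqrt{\|R\|^3/\mu}.$$

We claim that $\mu\ge\sigma^2\theta^2\|R\|^3/8$. If $a\ge\lambda/2$, then
$$\mu\ge\sigma^2\operatorname{tr}(A^2R^3)\ge\sigma^2a^2\|R\|^3\ge\sigma^2\theta^2\|R\|^3/4.$$
Otherwise $\|R\|\le2/\lambda$, so $\mu\ge\theta^2\|R\|^3/8$. The claim follows because $\sigma\le1$.

Therefore $|\nabla^{\mathcal M}\lambda|\,|R\omega_k|\le C(\sigma\theta)^{-1}(1+\max_e\|\partial_eH\|_F)|\omega_k|$, which completes item 4. ∎

### B.2 Proof of Proposition 1

Let $\phi_k$ be an orthonormal basis of the eigenfunctions of $-\Delta_V/m$ with eigenvalue at most $\eta^{-6}$. Put $t=1+\frac\Lambda2\log m$. Hypercontractivity and (4), both with $p=m+1$, show that $\mathsf P_t:L^2\to L^\infty$ has norm at most $C$. Consequently
$$\sum_k\phi_k(x)^2\le Ce^{2t\eta^{-6}}=:N\le m^{\eta^{-C}}.$$
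Integrating shows that there are at most $N$ such functions.

Apply Lemma 1 with $f=0$, $\theta=\eta$ and $\sigma=\eta/\sqrt m$. The matrix $\partial_eA$ is a limit of matrices of rank at most $4m$, so it too has rank at most $4m$. Hence $\|H\|_F$ and $\|\partial_eH\|_F$ are at most $C\eta$. Item 3 gives $\|R\,\partial_eH\|_F\le C/\eta$. Items 1 and 4 then give
$$\langle\omega,A\omega\rangle\ge a-C\eta,\qquad\|D\omega\|_F\le C\sqrt m\,\eta^{-2}.$$

Let $\omega_0=\sum_kc_k\phi_k$ be the entrywise projection of $\omega$ onto these eigenfunctions. The derivative bound implies $\mathbb E\|\omega-\omega_0\|_F^2\le C\eta^2$. Also $\sum_k\|c_k\|_F^2\le1$. Therefore
$$\mathbb Ea\le C\eta+\sum_{k,l}\big\langle c_k,\mathbb E[\phi_k\phi_lA]\,c_l\big\rangle\le C\eta+N\max_{k,l}\|\mathbb E[\phi_k\phi_lA]\|.$$
Add the same inequality for $-A$. ∎

## C Proof of Proposition 2

It suffices to obtain error $C\alpha$ and then rescale $\alpha$. For sufficiently large constants $C_1,C_2$, set
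$$T=\lceil C_1\log(1/\alpha)\rceil,\qquad q=\lceil e^{C_2T}\alpha^{-2}\rceil\le\alpha^{-C}.$$
Let $Q$ be the projection onto the span of $n_0$ samples, and write $Q^\perp=I-Q$. Call a model **adapted** if, under its own distribution,
$$\mathbb E|Q^\perp X|^2+\mathbb E\|Q^\perp\Pi_X\|^2\le1/q.\tag{7}$$

**Step 1: the true model is adapted.** Let $\Xi=\mathbb EXX^\top$, and let $\widehat\Xi$ be its sample version. Since $Q^\perp\widehat\Xi=0$, Markov's inequality shows that, with probability at least $1-\alpha$,
$$t:=\|Q^\perp\Xi Q^\perp\|\le\|\Xi-\widehat\Xi\|_F\le\Lambda^2/\sqrt{\alpha n_0}.$$

Use the eigenfunctions of Appendix B.2 with $\eta=c/q$. The map $x\mapsto Q^\perp x$ has Dirichlet energy at most $m$, and $|\mathbb E[\phi_kQ^\perp X]|^2\le t$ for each $k$. Thus
$$\mathbb E|Q^\perp X|^2\le\eta^6+Nt.$$

For a unit vector $w$ with $Qw=0$, integration by parts gives
$$\mathbb E|\Pi w|^2=-\mathbb E\big[\langle w,x\rangle\langle w,\Delta_Vx\rangle\big]\le Cm\sqrt t.$$
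So the positive semidefinite admissible field $A=Q^\perp\Pi Q^\perp$ has $\|\mathbb EA\|\le Cm\sqrt t$. Since $|\phi_k\phi_l|\le N$, Proposition 1 yields
$$\mathbb E\|Q^\perp\Pi\|^2=\mathbb E\|A\|\le C\eta+CN^2m\sqrt t.$$
Hence (7) holds for a suitable $n_0\le m^{\alpha^{-C}}$.

**Step 2: every adapted model is close to a polynomial image of a Gaussian.** Fix an adapted model. The diffusion with semigroup $\mathsf P_t$ solves
$$dY=b(Y)\,dt+\Sigma(Y)\,dW,\qquad b=\Delta_Vx/m,\qquad\Sigma=\sqrt{2/m}\;\Pi,$$
where $W$ is Brownian motion in $\mathbb R^d$. By Appendix A, $|b|\le C$ and $\|\Sigma\|_F^2=2$. For $x,y\in\mathcal M$ we also have
$$\|\Sigma(x)-\Sigma(y)\|_F\le C|x-y|,\qquad\langle b(x)-b(y),x-y\rangle\le C|x-y|^2.\tag{8}$$
The last bound uses (2) for the normal part of $b$.

By (4) with $p=2$, the law of $Y_1$ has relative entropy at most $Cm$, from any starting point. Entropy decay and the transport inequality then give $W_2(\mathrm{law}(Y_T),P)\le\alpha$.

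Divide $[0,T]$ into intervals of length $s=q^{-2}$. By stationarity and (7), we can fix a starting point for which the average of $\mathbb E\|Q^\perp\Pi_{Y_{ks}}\|^2$ over $0\le k<T/s$ is at most $1/q$. Let $Z$ collect the normalized projected increments $Q\Delta W/\sqrt s$. It is a standard Gaussian vector of dimension at most $n_0Tq^2$.

Let $Z'$ be a standard Gaussian vector whose coordinates have correlation $\rho=1-1/q$ with those of $Z$. Draw a Brownian motion $W'$ with normalized projected increments $Z'$, using otherwise independent randomness. Let $Y'$ be the diffusion it drives from the same starting point. The pairs of Brownian segments on different intervals are independent.

Consider one interval. Condition on the two initial positions $x,y$, and denote the increments by $\xi,\xi'$. Throughout the interval $\mathbb E|Y_t-x|^2\le Cs$, so the Itô isometry gives $\mathbb E|\xi-\Sigma(x)\Delta W|^2\le Cs^2$. The same holds for $Y'$. The covariance of $\Delta W-\Delta W'$ is $2s(Q/q+Q^\perp)$. Therefore
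$$\mathbb E|\xi-\xi'|^2\le Cs\big(|x-y|^2+q^{-1}+\|Q^\perp\Pi_x\|^2\big).$$
Next, (8) and $|b|\le C$ give
$$\langle x-y,\ b(Y_t)-b(Y'_t)\rangle\le C|Y_t-Y_t'|^2+C|Y_t-x|+C|Y_t'-y|.$$
Integrating over the interval,
$$\langle x-y,\ \mathbb E\xi-\mathbb E\xi'\rangle\le Cs\big(|x-y|^2+q^{-1}\big).$$
Expand $|x-y+\xi-\xi'|^2$ and apply the discrete Gronwall inequality. We obtain
$$\mathbb E|Y_T-Y'_T|^2\le e^{CT}/q\le\alpha^2.$$

Write $G(Z)=\mathbb E[Y_T\mid Z]=\sum_kG_k(Z)$, where $G_k$ is the Hermite component of degree $k$. Conditional independence gives $\mathbb E\langle Y_T,Y'_T\rangle=\sum_k\rho^k\,\mathbb E|G_k|^2$. Thus
$$\tfrac12\mathbb E|Y_T-Y_T'|^2=\mathbb E|Y_T-G|^2+\sum_k(1-\rho^k)\,\mathbb E|G_k|^2.$$
For $k>q$ we have $1-\rho^k\ge1/2$. So the polynomial $p=\sum_{k\le q}G_k$ satisfies $\mathbb E|Y_T-p(Z)|^2\le\alpha^2$. With (7), this gives
$$W_2(\mathrm{law}(Qp(Z)),P)\le3\alpha,$$
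where the cost is Euclidean. The polynomial $Qp$ lies in the ball of radius $\Lambda$ in a Hilbert space that is the same for all adapted models. Its dimension is at most $n_0(n_0Tq^2+1)^q\le m^{\alpha^{-C}}$.

**Step 3: the list.** Take an $\alpha$-net of this ball, and group the adapted models by the net point nearest to their polynomial. There are at most $\exp(m^{\alpha^{-C}})$ groups. Within a group, all distributions are within $C\alpha$ of each other in $W_2$. Hence the means of any $C$-Lipschitz function agree within $C\alpha$ across the group.

In each nonempty group, fix a reference model $(\mathcal M_0,P_0)$. Let $\phi_k$ and $N$ now be given by Proposition 1 for this model, with $\eta=\alpha$. For each member $i$ of the group, consider the matrices
$$\mathbb E_{P_0}[\phi_k\phi_l\,Q\bar\Pi_iQ],$$
written in an orthonormal basis of the range of $Q$. Their entries lie in $[-1,1]$. Round the entries to precision $\alpha/(Nn_0)$, and subdivide the group according to the result. This creates at most $(3Nn_0/\alpha)^{N^2n_0^2}$ subgroups. Put one model from each nonempty subgroup in the list, which then has the stated length. The class of models is rotation invariant, so these choices can be made once for each coordinate subspace and then rotated. This makes the construction measurable.

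Let $j$ denote the true model and $i$ its representative. Proposition 1, applied on $\mathcal M_0$, gives
$$\mathbb E_{P_0}\|Q(\bar\Pi_i-\bar\Pi_j)Q\|\le C\alpha.$$
By (7), $\mathbb E_{P_i}\|\bar\Pi_i-Q\bar\Pi_iQ\|\le2\alpha$, and likewise for $j$. Also $\mathbb E_{P_i}r_i=0$. All these integrands are $C$-Lipschitz on $\mathbb R^d$, so their means under $P$ are at most $C\alpha$. Since $\bar\Pi_j=\Pi$ on $\mathcal M$, the triangle inequality finishes the proof. ∎

## D The Variance Test and the Main Theorems

### D.1 Proof of Proposition 3

We use the notation of Lemma 1 for $\Psi=\Psi_{ij}$. The field $A=SS^\top$ is admissible, and $\sigma\le1$. Everywhere on $\mathcal M$ we have $\|\partial_eH\|_F\le CK$, and hence
$$\Gamma\le C\sqrt m/\theta.\tag{9}$$

**A good set.** The functions $r_i$, $\|\bar\Pi_i-\Pi\|$ and $m^{-1/2}\|\bar\Pi_i-\Pi\|_F$ are $C$-Lipschitz, as are their analogues for $j$. By Lemma 3 and concentration, there is a set $\Omega$ with $P(\Omega^c)\le Ce^{-cm\alpha^2}\le Ce^{-c\sqrt m}$ on which
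$$r_i\le4\alpha,\qquad\|\bar\Pi_i-\Pi\|_F+\|\bar\Pi_j-\Pi\|_F\le C\sqrt{\alpha m}.$$
In case (a), we also require $\|\bar\Pi_i-\Pi\|\le2\alpha$ on $\Omega$. In case (b), we also require $\|\bar\Pi_j-\Pi\|\le2\alpha$ and $\|\bar\Pi_i-\Pi\|\ge\epsilon$.

By Lemma 1 and $K,\theta^{-1}\le m$, every integrand below is bounded by a fixed power of $m$. So $\Omega^c$ contributes at most $1/m$ to each expectation once $\epsilon$ is small enough.

On $\Omega$, the four norms $\|S\|_F$, $\|A\|_F$, $\|\partial_eA\|_F$ and $\|Dh_i\|_F$ are at most $C\sqrt{\alpha m}$. Here we used $\|\partial_eA\|_F\le2\|\partial_eS\|\,\|S\|_F$ and (3). Since $\sqrt\alpha=K^{-2}$, item 3 of Lemma 1 gives
$$\|KR\,Dh_i\|_F\le C\sqrt m/\theta,\qquad\|\sigma R\,\partial_eA\|_F\le C/\theta.$$
Items 4 and 2 then give, on $\Omega$,
$$\|D\omega\|_F\le C\sqrt m/\theta,\qquad\big|\nabla^{\mathcal M}\Psi-2K(Dh_i)^\top u\big|\le C.\tag{10}$$

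**Part (a).** On $\Omega$, inequality (3) gives $\|Dh_i\|\le C\alpha$. So $|\nabla^{\mathcal M}\Psi|\le C$ there, by (10). The Poincaré inequality proves the claim.

**Part (b).** On $\Omega$, the matrix $\bar\Pi_i$ is a projection of rank $m$. Therefore
$$\|Dh_i-S\|\le C\alpha,\qquad\|S\|\ge\epsilon-2\alpha\ge\epsilon/2.\tag{11}$$
It follows that $\lambda>\|A\|\ge4\theta$ on $\Omega$. By (5),
$$\mathbb E|u|^2+\mathbb E\|U\|_F^2\ge1/2.\tag{12}$$

We first show that $\beta=(\mathbb E|u|^2)^{1/2}$ is not small. Set $F=US\Pi$. Since $KRA=\sqrt m\,U$, and since $R$, $A$ and $U$ are symmetric and commute,
$$\langle KRS,US\rangle=\sqrt m\,\|U\|_F^2.$$
The matrix $Dh_i-S$ has rank at most $2m$. By (11) and item 3 of Lemma 1, on $\Omega$ we have
$$\|KR(Dh_i-S)\|_F\le\frac{C\sqrt m}{K\theta}.$$
By item 4 and (9), $\|Du-KR\,Dh_i\|_F\le C\sqrt m\,|u|/\theta$. Finally, $\langle Du,F\rangle=\langle Du,US\rangle$ and $\|US\|_F\le1$. Combining these facts, on $\Omega$,
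$$\langle Du,F\rangle\ge\sqrt m\Big(\|U\|_F^2-\frac{C|u|}\theta-\frac C{K\theta}\Big).$$
On the other hand, (10) gives $\mathbb E\|DF\|_F^2\le Cm/\theta^2$, so Lemma 2 yields $\mathbb E\langle Du,F\rangle\le C\beta\sqrt m/\theta$. Hence
$$\mathbb E\|U\|_F^2\le\frac C\theta\Big(\beta+\frac1K\Big).$$
Together with (12) and $K=\theta^{-5}$, this proves $\beta\ge c\theta$.

Now take the tangent field $v=\Pi S^\top u$. We have $Au=\lambda u-Kh_i$, and $K^2|h_i|\le C$ on $\Omega$. By (10) and (11), on $\Omega$,
$$\langle\nabla^{\mathcal M}\Psi,v\rangle\ge2K\langle u,Au\rangle-C\ge2K\theta|u|^2-C.$$
Thus $\mathbb E\langle\nabla^{\mathcal M}\Psi,v\rangle\ge cK\theta^3-C\ge c\theta^{-2}$. Also $|v|\le1$, and (10) gives $\mathbb E\|Dv\|_F^2\le Cm/\theta^2$. Lemma 2 now yields
$$c\theta^{-2}\le C\theta^{-1}\sqrt{m\operatorname{Var}\Psi},$$
which proves (b). ∎

### D.2 Proof of Theorem 1

We may assume that $\epsilon$ is smaller than a constant depending on $\Lambda$. It suffices to obtain error $3\epsilon$.

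Suppose first that $m\ge\alpha^{-4}$. On $\mathcal M$ we have $0\le r_i\le2\Lambda$. Taking $\lambda=2$ in (1) shows that $0\le\Psi_{ij}\le CK^2$. Apply Hoeffding's inequality and a union bound over pairs in the list. With $m^{\epsilon^{-C}}$ fresh samples and probability at least $1-\alpha$, all means $\mathbb Er_i$ are estimated within $\alpha$ and all variances $\operatorname{Var}\Psi_{ij}$ within $1/m$. Work on this event and on the event of Proposition 2. Their intersection has probability at least $1-2\alpha\ge1-\epsilon$.

Every kept index satisfies $\mathbb Er_i\le3\alpha$, and $i^*$ is kept. By Proposition 3(a), $i^*$ passes the variance test, so the algorithm selects some index $i$. Proposition 3(b), with $j=i^*$, shows that this index satisfies $\mathbb E\|\bar\Pi_i-\Pi\|<2\epsilon$.

If $m<\alpha^{-4}$, run only the first two steps of Algorithm 1, at accuracy $\alpha^5$, and select any kept index. Lemma 3 gives $\mathbb E\|\bar\Pi_i-\Pi\|_F^2\le Cm\alpha^5\le C\alpha$, so the same conclusion holds.

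In both cases, (3) gives
$$\|J_g-\Pi\|\le Cr_i+\|\bar\Pi_i-\Pi\|.$$
The right side is $C$-Lipschitz and has mean at most $3\epsilon$. Concentration gives the tail bound. ∎

### D.3 Proof of Theorem 2

Let $\widehat\Pi$ be the projection onto $\mathrm T_{\rm appr}$. We claim that $\|\widehat\Pi-\Pi\|\le2\|J_g-\Pi\|$ at every point. This is trivial if $\|J_g-\Pi\|\ge1/2$. Otherwise $\widehat\Pi$ has rank $m$, and each unit vector in its range equals $J_g^\top w$ with $|w|\le2$. Its normal component therefore has length at most $2\|J_g-\Pi\|$, which proves the claim.

Apply Theorem 1 at accuracy $\epsilon^3/4$. Since $\|\widehat\Pi-\Pi\|\le1$, Markov's inequality gives
$$\mathbb E_{P_{\rm tr}}\|\widehat\Pi-\Pi\|^2\le\epsilon^2$$
with probability at least $1-\epsilon$.

Both objectives are suprema over random vectors $v\in\mathbb R^d$ with $\mathbb E|v|^2\le\delta^2$. In $\widehat{\mathcal L}^\delta$, the loss is evaluated at $X+\widehat\Pi v$. In $\mathcal L^\delta$, it is evaluated at $\mathrm{Exp}_X(\Pi v)$, because any two points of $\mathcal M$ are joined by a minimizing geodesic. These two points are at distance at most
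$$\|\widehat\Pi-\Pi\|\,|v|+\Lambda|v|^2/2.$$
The Lipschitz bound and Cauchy–Schwarz complete the proof. ∎

## E Examples and Proof of Theorem 3

**Lemma 4.** Let $G:S^m\to\mathbb R^d$ be smooth. Suppose that $G$ and its first two covariant derivatives are bounded by $a$, and that $|G(z)-G(z')|\ge|z-z'|/a$. Suppose also that a smooth function $\Phi$ and the function $\mathcal J=\frac12\log\det(DG^\top DG)$ are $am$-regular on $S^m$. Then the image under $G$ of the distribution proportional to $e^{-\Phi}$ satisfies Assumption 1, with $\Lambda$ depending only on $a$. If $\Phi=0$, it also satisfies Assumption 2.

*Proof.* Taylor expansion along great circles and the lower Lipschitz bound give (2). The geodesic diameter is at most $\pi a$. Up to a constant, $V=(\Phi+\mathcal J)\circ G^{-1}$, and the first two covariant derivatives of $G^{-1}$ are bounded in terms of $a$. Finally, the uniform sphere satisfies Assumption 2 with $\Lambda=2$, by the Bakry–Émery criterion. An $a$-Lipschitz map multiplies this constant by at most $a^2$. ∎

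If the third derivative of $G$ is bounded, the condition on $\mathcal J$ holds after increasing $a$. Indeed, the first two derivatives of $\mathcal J$ are then traces of $m\times m$ matrices of bounded norm.

For the lower bounds we use graphs $G(z)=(z,\psi(z))$, where $\mathcal J=\frac12\log(1+|\nabla\psi|^2)$. Here it suffices that $\psi$ and its first two derivatives are $O(1)$ and its third derivative is $O(m)$.

Two such graphs with slopes $\gamma,\gamma'\in T_zS^m$ of length at most $1$ satisfy
$$\|\Pi_\gamma-\Pi_{\gamma'}\|\ge|\gamma-\gamma'|/2.\tag{13}$$
To see this, take a unit vector $v$ parallel to $\gamma-\gamma'$. The tangent vector $(v,\langle\gamma,v\rangle)$ has length at most $\sqrt2$. Its distance from the other tangent space is at least $|\gamma-\gamma'|/\sqrt2$.

**Proof of (a).** Let $\mathbf B$ be an order-$q$ tensor on $\mathbb R^{m+1}$ with independent standard Gaussian entries. Take $\Phi=0$ and
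$$\psi(z)=\frac{s}{\sqrt m}\langle\mathbf B,z^{\otimes q}\rangle,\qquad s=\frac1{3q^3}.$$
By Sudakov–Fernique and Gaussian concentration, the multilinear norm of $\mathbf B$ is at most $3q\sqrt m$ with probability $1-o(1)$. On this event, $\psi$ and its first two ambient derivatives are bounded by $1$ on the sphere, and the third by $q$. The graph is then a model.

Let $z_1,\dots,z_n$ be the latent sample points and $z_0$ the latent test point. With probability $1-o(1)$, all their pairwise inner products have absolute value at most $m^{-1/3}$. Since $n\le m^{q/4}$, the Gram matrix of the tensors $z_i^{\otimes q}$, $0\le i\le n$, is then at least $I/2$. The observations, including the test point, reveal only the projection of $\mathbf B$ onto the span of these tensors.

For a unit vector $v\perp z_0$, we have $\partial_v\psi(z_0)=s\sqrt{q/m}\,\langle\mathbf B,\tau_v\rangle$, where
$$\tau_v=q^{-1/2}\sum_{k=1}^qz_0^{\otimes(k-1)}\otimes v\otimes z_0^{\otimes(q-k)}$$
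is a unit tensor. Its projection onto the observed span has squared norm at most $2nq\,m^{-2(q-1)/3}=o(1)$. So the conditional covariance of the slope at $z_0$ is at least $\frac{s^2q}{2m}I$.

Draw two conditionally independent copies of $\mathbf B$ given the observations. With probability $1-o(1)$, both define models and their slopes at $z_0$ differ by at least $s\sqrt q/2$. By (13) and the triangle inequality, the maximal risk is at least $(1-o(1))s\sqrt q/8\ge q^{-5/2}/30$. ∎

**Proof of (b).** Choose exponentially many centers on $S^m$ at pairwise geodesic distance greater than $1$. Around center $k$, place two radial cutoffs with fixed smooth profiles and values in $[0,1]$:

- $\chi_k$ equals $1$ within distance $1/8$ and vanishes beyond distance $1/4$;
- $\tilde\chi_k$ equals $1$ within distance $1/4$ and vanishes beyond distance $1/2$.

With independent uniform unit vectors $w_k$, set
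$$\Phi=-a_0m\sum_k\chi_k,\qquad\psi(z)=\sum_k\tilde\chi_k(z)\langle w_k,z\rangle.$$
A cap of radius $1/8$ has uniform measure at least $e^{-Cm}$ for an absolute constant $C$. So, for a large absolute constant $a_0$, at least half of the mass lies in the caps of radius $1/4$, and these caps have equal mass. Lemma 4 gives Assumption 1.

Suppose that $n$ is at most half the number of centers. With probability at least $1/4$, the test point lies within distance $1/4$ of a center $k$ that has no sample within distance $1/2$. The slope $\gamma$ at the test point is then the tangential part of $w_k$. Given the observations, its law is symmetric under $\gamma\mapsto-\gamma$. Also $|\gamma|\to1$ in probability. By (13), the maximal risk is at least $1/8-o(1)$. ∎

**Proof of (c).** Choose a smooth $\varphi$ that vanishes on $(-\infty,\delta/4]$, satisfies $0\le\varphi''\le1$, and has $\varphi''=1$ on $[\delta/2,\infty)$. Let $\mathcal M_\pm$ be the graphs of $\pm\varphi(z_1)$, where $z_1$ now denotes the first coordinate, and take $\Phi=0$. Both are models for large $m$. Consider the losses
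$$\ell_\pm(x)=\tfrac12(x_1\pm x_{m+2}).$$

With probability at least $1-2ne^{-m\delta^2/128}=1-o(1)$, every sample has $|z_1|\le\delta/8$. On this event the two models produce identical data.

On $\mathcal M_+$, move each training point along its meridian so that $z_1$ increases by $0.95\delta$. Each path has length at most $0.95\delta\sqrt{1+3\delta^2}\le\delta$, and its endpoint satisfies $z_1-\varphi(z_1)\ge3\delta/4$. Hence a worst-case distribution $P'$ for $\ell_-$ has $\mathbb E_{P'}z_1\ge3\delta/4$. By Jensen's inequality,
$$\mathcal L^\delta(\ell_+)-\mathcal L^\delta(\ell_-)\ge\mathbb E_{P'}\varphi(z_1)\ge\varphi(3\delta/4)\ge\delta^2/32.$$
On $\mathcal M_-$ the roles of the two losses are reversed. Every rule therefore chooses the worse loss with probability at least $1/2-o(1)$ on one of the two models. ∎
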